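# An exact criterion and sharp gaps for the algebraic connectivity of layered path graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A layered path graph has a single leader and algebraic connectivity at most one. Under an overlap condition on adjacent nodes, Yoshise and Yamamoto showed that the value falls below one exactly when some follower has no neighbor in the upper layer. This paper drops the overlap condition and characterizes all layered path graphs of algebraic connectivity one. For paths of at most $n\ge3$ nodes and from-above degrees at most $D\ge2$, we find the unique degree pattern giving the largest value below one. Its distance from one is of order $D^{-1}\varphi^{-2n}$, where $\varphi$ is the golden ratio. Under the overlap condition, by contrast, every value below one is less than an optimal constant $\beta_\infty\approx0.8746$. Under the same condition, five forbidden subtrees determine which trees can replace the paths in the Yoshise–Yamamoto equivalence.

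## I. Introduction

The speed at which a network of agents reaches consensus is governed by its algebraic connectivity $\lambda_2$ [2, 3]. In a network with a leader, this number is the smallest eigenvalue of a grounded Laplacian, for which general bounds are known [4]. When agents can leave the network, one would also like to know which departures lower $\lambda_2$, and by how much.

Yoshise and Yamamoto [1] studied the first question for *layered path graphs*, which model robots arranged in rows behind one leader. Such a graph always has $\lambda_2\le1$. Let $N^\downarrow(v)$ be the set of neighbors of $v$ in the upper layer, and call a follower with $N^\downarrow(v)=\emptyset$ an *orphan*. Their main result [1, Theorem 12] assumes the overlap condition

$$\#\bigl(N^\downarrow(v)\setminus N^\downarrow(v')\bigr)\le1\quad\text{whenever }v,v'\text{ are adjacent in a layer},\tag{1}$$

and states that $\lambda_2<1$ if and only if there is an orphan. It gives no estimate of the loss, and the equivalence can fail without (1). We know of no later strengthening of it.

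### Contribution

We strengthen this theorem in four ways.

- Without (1), we characterize $\lambda_2=1$ by a contraction rule and by polygon triangulations (Theorem 10(i)).
- Without (1), we determine the smallest positive loss $1-\lambda_2$ for every bound $n\ge3$ on the path sizes and $D\ge2$ on the from-above degrees (Theorem 10(ii)).
- Under (1), we replace the conclusion $\lambda_2<1$ by the optimal bound for each $n\ge3$. These bounds all lie below $7/8$ (Theorem 10(iii)).
- Under (1), we classify the trees that can replace the paths in the equivalence of [1] (Theorem 12).

The first item adapts a classical calculus. Our contraction is the blow-down of Hirzebruch–Jung continued fractions, whose relation to triangulations goes back to Conway and Coxeter [5], Christophersen [6] and Stevens [7]; see also [8, 9]. Wang [10] uses the same matrices and elimination step to study domination in trees. The main new work lies in the other three items. Fibonacci numbers, which appear in the second, also govern a different extremal problem for triangular $(0,1)$-matrices [11]. The last two use the standard elimination from leaves to root [12] and the known link between Bessel functions and Jacobi matrices with linear diagonal [13].

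### Paper organization

Section II fixes notation and records two known facts. Section III contains the results and proofs, Section IV illustrates them, and Section V summarizes.

## II. Preliminaries

All graphs are finite and unweighted. The Laplacian $L_G$ of a digraph has the in-degrees on its diagonal and the entry $-1$ in position $(v,w)$ for each edge from $w$ to $v$. Eigenvalues are listed as $\lambda_1\le\lambda_2\le\cdots$.

In this paper a *layered graph* consists of disjoint undirected graphs $G_1,\dots,G_m$, together with some directed edges from $G_{i-1}$ to $G_i$ for $2\le i\le m$. The layer $G_1$ is a single node, the leader. The other nodes are followers, and we assume that there is at least one. In a *layered path graph* every component of every layer is a path, possibly a single node. The *from-above degree* is $d^\downarrow(v)=\#N^\downarrow(v)$.

For a connected undirected graph $H$ and $f:V(H)\to\mathbb Z$, put

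$$\mu(H,f)=\lambda_1(L_H+\operatorname{diag}f),\qquad M_f=L_H+\operatorname{diag}f-I,$$

$$q_f(x)=x^\top M_fx=\sum_{\{v,w\}\in E(H)}(x_v-x_w)^2+\sum_v(f(v)-1)x_v^2 .$$

Thus $\mu(H,f)\ge1$ if and only if $q_f$ is positive semidefinite, which is the case when $f\ge1$. Also, $\mu(H,f)$ is nondecreasing in $f$. If $H$ is the path $v_1,\dots,v_n$, we identify $f$ with the sequence $(f_1,\dots,f_n)$ and write $\mu(f)$. For $n\ge2$, the diagonal entry of $M_f$ is $f_j$ at an end and $f_j+1$ at an interior node.

**Fact 1** (cf. [1, Proposition 5, Theorem 6, Proposition 11]). *For a layered graph $G$,*

$$\lambda_2(L_G)=\min_H\mu(H,d^\downarrow)\in[0,1],$$

*where $H$ ranges over the components of the follower layers.*

Indeed, $L_G$ is block triangular with diagonal blocks $0$ and $L_H+\operatorname{diag}d^\downarrow$, and $d^\downarrow\le1$ on the first nonempty follower layer.

**Fact 2** ([14, §§10.6, 10.10, 10.21]). *For $\nu\ge1$, the Bessel function of the first kind satisfies $J_\nu(2)>0$, $\;2J_\nu'(2)=\nu J_\nu(2)-2J_{\nu+1}(2)$, and*

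$$\frac{J_{\nu+1}(2)}{J_\nu(2)}=\cfrac1{\nu+1-\cfrac1{\nu+2-\cdots}} .$$

The Fibonacci numbers are given by $F_{-1}=1$, $F_0=0$ and $F_t=F_{t-1}+F_{t-2}$.

## III. Results

By Fact 1 it suffices to study one component at a time. We first decide when a path has $\mu\ge1$, and then how close to one $\mu$ can be otherwise, without and with (1). Theorem 10 collects the answers. Tree layers are treated last.

### A. Contractions and triangulations

**Definition 3** (Contraction). If $f_k=0$ with $1<k<n$, the *contraction* of $f$ at $k$ is the sequence

$$f'=(f_1,\dots,f_{k-2},\,f_{k-1}-1,\,f_{k+1}-1,\,f_{k+2},\dots,f_n).$$

A sequence is *positive* if all its entries are at least $1$. It is *blocked* if an end entry is $0$ or an interior entry is $-1$. To *reduce* a nonnegative sequence, contract zeros in any order, stopping as soon as the sequence is positive or blocked.

A sequence met before the stop is nonnegative and has positive ends. It therefore has an interior zero, so the procedure is well defined. If $x'$ denotes $x$ without its $k$-th entry, expanding the squares gives

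$$q_f(x)=q_{f'}(x')+(x_{k-1}+x_{k+1}-x_k)^2.\tag{2}$$

In particular, $\mu(f)\ge1$ if and only if $\mu(f')\ge1$.

**Definition 4** (Load). A *triangulation over* the path $P=v_1\cdots v_n$ is a triangulation by diagonals of a convex polygon with consecutive vertices $v_*,v_1,\dots,v_n$, where $v_*$ is an extra node. Its *load* at $v_j$ is the number of sides and diagonals at $v_j$ that are not edges of $P$. For $n=1$ the only triangulation is the edge $v_*v_1$, with load $1$.

The fan joining $v_*$ to every node has load $1$ everywhere. It is the graph underlying the cone used in [1].

**Proposition 5.** *For a nonnegative integer sequence $f$ on a path $P$, the following are equivalent:*

- (a) *$\mu(f)\ge1$;*
- (b) *one, and hence every, reduction of $f$ ends in a positive sequence;*
- (c) *some triangulation over $P$ has load at most $f$ at every node.*

*Proof.* "(a) ⇔ (b)". A positive sequence has $\mu\ge1$. A blocked sequence $g$ has $\mu<1$: either $g=(0)$, or $M_g$ has a zero diagonal entry and hence a $2\times2$ principal minor equal to $-1$. Now apply (2) along any reduction.

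"(b) ⇒ (c)". For a positive sequence, take the fan. Suppose that the contraction $f'$ of $f$ at $k$ satisfies (c). Glue the triangle $v_{k-1}v_kv_{k+1}$ onto the side $v_{k-1}v_{k+1}$ of its triangulation. The loads at $v_{k\pm1}$ rise by one and the load at $v_k$ is zero, so $f$ satisfies (c).

"(c) ⇒ (a)". By monotonicity we may assume that $f$ equals the load. We use induction on $n$, the case of positive $f$ being clear. If $f_k=0$, then $v_k$ is interior and meets no diagonal, so $v_{k-1}v_kv_{k+1}$ is a triangle. Removing $v_k$ leaves a triangulation whose load is the contraction $f'$. Hence $\mu(f')\ge1$, and so $\mu(f)\ge1$. ∎

### B. The largest value below one on a path

Fix integers $n\ge3$ and $D\ge2$. Label the nodes of a path by $0,\dots,n-1$ in the order $0,2,4,\dots,5,3,1$. The *zigzag sequence* $z^{n,D}$ has value $D$ at node $0$, value $1$ at node $n-2$, value $0$ at node $n-1$, and value $2$ elsewhere. For $n=3,4,5,6$ it reads

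$$(D,0,1),\quad(D,1,0,2),\quad(D,2,0,1,2),\quad(D,2,1,0,2,2).$$

Contraction takes $z^{n,D}$ to $z^{n-1,D}$ for $n\ge4$, and takes $z^{3,D}$ to $(D-1,0)$. Writing $z=z^{n,D}$, we obtain from (2)

$$q_z(y)=(D-1)y_0^2-2y_0y_1+\sum_{t=2}^{n-1}u_t^2,\qquad u_t:=y_{t-1}+y_{t-2}-y_t.\tag{3}$$

This form is indefinite, and $\mu(z)>0$ because $z$ is nonnegative and nonzero. Hence

$$\delta_{n,D}:=1-\mu(z^{n,D})\in(0,1).$$

**Lemma 6.** *Let $\delta=\delta_{n,D}$ and $R_{n,D}=F_{n-1}\bigl((D-1)F_n+F_{n-1}\bigr)$.*

- (i) *The eigenvalue $-\delta$ of $M_z$ has an eigenvector with $0<y_0<y_1<\dots<y_{n-1}$ and $u_t>0$ for $2\le t\le n-1$.*
- (ii) *$\delta(D+1+\delta)<1$.*
- (iii) *$R_{n,D}-1<1/\delta<R_{n,D}+n$.*

*Proof.* (i) By the Perron–Frobenius theorem, there is a positive eigenvector $y$. The gradient of $q_z+\delta\|\cdot\|^2$ vanishes at $y$. With $u_n=u_{n+1}=0$, this says

$$\begin{aligned}
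y_1&=(D-1+\delta)y_0+u_2,\\
y_0&=u_2+u_3+\delta y_1,\\
u_t&=u_{t+1}+u_{t+2}+\delta y_t\qquad(2\le t\le n-1).
\end{aligned}\tag{4}$$

The last two lines give $y_0>u_2>\dots>u_{n-1}>0$, and the first gives $y_1>y_0$. By induction, $y_t-y_{t-1}=y_{t-2}-u_t\ge y_0-u_t>0$ for $t\ge2$.

(ii) The first line of (4) and the definition of $u_2$ give $y_2=(D+\delta)y_0$. The other two lines then give

$$y_0\ge\delta(y_1+y_2)>\delta(D+1+\delta)y_0 .$$

(iii) For an arbitrary vector $y$, solving the recurrence in (3) yields

$$y_t=F_{t-1}y_0+F_ty_1-\sum_{j=2}^tF_{t-j+1}u_j .$$

Write this as $y=B(y_0,y_1,u_2,\dots,u_{n-1})^\top$. By (3),

$$M_z^{-1}=B\left(\begin{bmatrix}0&-1\\-1&1-D\end{bmatrix}\oplus I\right)B^\top .$$

Since $\sum_{j=1}^{t-1}F_j^2=F_{t-1}F_t$, we get $[M_z^{-1}]_{tt}=-(D-1)F_t^2-F_{t-1}F_t$. An induction gives $\sum_{t=1}^{n-1}F_{t-1}F_t=F_{n-1}^2-\varepsilon_n$, where $\varepsilon_n=1$ for even $n$ and $\varepsilon_n=0$ for odd $n$. Taking the trace of $M_z^{-1}$, we find

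$$\frac1\delta=R_{n,D}-\varepsilon_n+\sum_{i=2}^n\frac1{\lambda_i(M_z)} .$$

On the hyperplane $y_{n-1}=0$ we have $q_z(y)\ge\|y\|^2$. Indeed, the edge $\{n-2,n-1\}$ contributes $y_{n-2}^2$, and $z\ge2$ at the nodes $0,\dots,n-3$. Thus $\lambda_2(M_z)\ge1$ by the Courant–Fischer theorem, and the last sum lies in $(0,n-1]$. ∎

The monotonicity in (i) lets us transfer this eigenvector to any other sequence with $\mu<1$.

**Proposition 7.** *Let $n\ge3$ and $D\ge2$. If $f$ has length at most $n$, entries in $\{0,\dots,D\}$ and $\mu(f)<1$, then*

$$\mu(f)\le1-\delta_{n,D},$$

*with equality if and only if $f$ is $z^{n,D}$ or its reverse.*

*Proof.* Take $\delta$, $y$ and $u_t$ from Lemma 6, so that $q_z(y)+\delta\|y\|^2=0$.

Suppose first that $f$ itself is blocked. If $f=(0)$, then $\mu(f)=0<1-\delta$. Otherwise $M_f$ has diagonal entry $0$ at an end $w$, and diagonal entry $c\le D+1$ at its neighbor $v$. Put $x_v=\delta$, $x_w=1$ and $x=0$ elsewhere. By Lemma 6(ii),

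$$q_f(x)+\delta\|x\|^2=\delta\bigl(\delta(c+\delta)-1\bigr)<0,$$

so $\mu(f)<1-\delta$.

In the remaining case, Proposition 5 shows that a reduction with $r\ge1$ contractions leads to a blocked sequence $g$. Its length $\ell$ satisfies $\ell\ge2$ and $\ell+r\le n$. We build a test vector on $g$ and then undo the contractions.

*Step 1: the blocked sequence.* Let $v,w$ be the neighbors of the node removed last. They are adjacent in $g$. The preceding sequence was not blocked, so one of them, say $w$, has diagonal entry $0$ in $M_g$. The diagonal entry $c$ at $v$ has been lowered at least once. Hence $c\le D-1$ if $\ell=2$, and $c\le D$ if $\ell\ge3$.

Put $k=1$ if $\ell=2$, and $k=2$ otherwise. Give $v$ the label $0$ and $w$ the label $k$. Set $x_0=y_0$ and $x_k=y_k$, and let $x$ vanish on the other nodes of $g$, which stay unlabeled. Then

$$q_g(x)=cy_0^2-2y_0y_k\le(D-1)y_0^2-2y_0y_1+\sum_{t=2}^ku_t^2.\tag{5}$$

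For $k=1$ this is immediate. For $k=2$ the right side equals $Dy_0^2-2y_0y_2+(y_2-y_1)^2$, so the inequality is strict.

*Step 2: reinsertion.* Put the removed nodes back in reverse order of removal, with labels $t=k+1,\dots,k+r$. Note that $k+r\le n-1$. When node $t$ is inserted, let $\sigma_t$ be the sum of the values of $x$ at its two neighbors at that moment, and set

$$x_t=\min\{\sigma_t,\,y_t\}.$$

Thus $0\le x_j\le y_j$ for every label $j$. The labels present before $t$ is inserted are distinct and smaller than $t$, and $y$ is positive and increasing. Hence $\sigma_t\le y_{t-1}+y_{t-2}$. Since $u_t>0$, it follows that

$$0\le\sigma_t-x_t\le u_t.\tag{6}$$

By (2), inserting node $t$ adds $(\sigma_t-x_t)^2$ to the quadratic form. So (3), (5) and (6) show that the final vector satisfies $q_f(x)\le q_z(y)$. As $0<\|x\|\le\|y\|$, we get $q_f(x)+\delta\|x\|^2\le0$, and therefore $\mu(f)\le1-\delta$.

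*Step 3: equality.* If $\mu(f)=1-\delta$, then $q_f(x)+\delta\|x\|^2=0$. Hence $\|x\|=\|y\|$, and both (5) and the upper bounds in (6) are equalities. This forces $k=1$, $g=(D-1,0)$ up to reversal, $r=n-2$, and $\sigma_t=y_{t-1}+y_{t-2}$ for all $t\ge2$. Since $y$ is strictly increasing, each node $t$ is inserted between $t-1$ and $t-2$. The resulting sequence is $z^{n,D}$ up to reversal. The converse is the definition of $\delta_{n,D}$. ∎

### C. The largest value below one under the overlap condition

Under (1), the from-above degrees of adjacent nodes differ by at most one. On the component of an orphan $o$ we therefore have

$$d^\downarrow\le\rho,\qquad \rho(v):=\operatorname{dist}(v,o).\tag{7}$$

Let $T$ be a tree rooted at $o$, let $\lambda\le1$, and put $\psi(s)=s/(1+s)$. Working from the leaves, define

$$s_v=\rho(v)-\lambda+\sum_{w\text{ child of }v}\psi(s_w)\quad(v\ne o),\qquad\Sigma(\lambda)=\sum_{v\text{ child of }o}\psi(s_v).$$

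All $s_v$ are nonnegative, and $\Sigma$ is continuous and nonincreasing in $\lambda$.

**Lemma 8.** *For $\lambda\le1$, we have $\mu(T,\rho)<\lambda$ if and only if $\Sigma(\lambda)<\lambda$.*

*Proof.* For $s\ge0$, the minimum of $(a-\xi)^2+s\xi^2$ over $\xi$ is $\psi(s)a^2$. Apply this from the leaves to the root. For fixed $x_o$, the minimum of $x^\top(L_T+\operatorname{diag}\rho-\lambda I)x$ is then $(\Sigma(\lambda)-\lambda)x_o^2$. ∎

For $n\ge3$, let $\beta_n$ be the value of $\mu$ on the sequence $(\dots,2,1,0,1,2,\dots)$ with entries $|j-\lceil n/2\rceil|$, $1\le j\le n$.

**Proposition 9.** *The numbers $\beta_n$ increase strictly to a limit $\beta_\infty<7/8$, and $2-\beta_\infty$ is the unique $\nu\in[1,2]$ with $J_\nu'(2)=0$. Moreover, for $n\ge3$, every rooted path $P$ with at most $n$ nodes satisfies $\mu(P,\rho)\le\beta_n$.*

*Proof.* For $k\ge1$, the map $\tau_k(h)=\psi(k-\lambda+h)$ is strictly increasing and concave from $[0,\infty)$ into $[0,1)$, with derivative at most $k^{-2}$. Put $\Phi_a=\tau_1\circ\dots\circ\tau_a$, $h_a=\Phi_a(0)$ and $h_0=0$. A path with $a$ and $a'$ nodes on the two sides of the root has $\Sigma=h_a+h_{a'}$.

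For $a\ge1$, put $\xi=\tau_{a+1}(0)\ge1/2$. Then $h_{a+1}=\Phi_a(\xi)>h_a$, and

$$h_a+h_{a+2}\le\Phi_a(0)+\Phi_a(1)\le\Phi_a(0)+\Phi_a(2\xi)\le2h_{a+1}.$$

So $(h_a)_{a\ge1}$ is strictly increasing and concave. All its terms from $h_a$ on lie in $[\Phi_a(0),\Phi_a(1)]$, an interval of length at most $4^{1-a}$. Hence $h_a$ converges to a function $h_\infty$, uniformly in $\lambda\le1$.

*The limit.* At $\lambda=7/8$ we compute

$$\tau_4(1)<\tfrac78,\quad\tau_3(\tfrac78)=\tfrac34,\quad\tau_2(\tfrac34)=\tfrac{15}{23},\quad\tau_1(\tfrac{15}{23})=\tfrac{143}{327}<\tfrac7{16},$$

so $2h_\infty(7/8)<7/8$. Let $\Sigma_n=h_{\lfloor(n-1)/2\rfloor}+h_{\lceil(n-1)/2\rceil}$. By Lemma 8, $\beta_n<7/8$, and $\beta_n$ is the unique zero of the strictly decreasing function $\Sigma_n(\lambda)-\lambda$. These functions increase strictly with $n$ and converge uniformly. Thus $\beta_n$ increases strictly to the unique zero $\beta_\infty$ of $2h_\infty(\lambda)-\lambda$, and $\beta_\infty<7/8$.

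With $\nu=2-\lambda$, we have $1-\tau_k(h)=1/\bigl(\nu+k-(1-h)\bigr)$. So $1-\Phi_a(1)$ is the $a$-th convergent of the continued fraction in Fact 2, and

$$2h_\infty(\lambda)-\lambda=\nu-\frac{2J_{\nu+1}(2)}{J_\nu(2)}=\frac{2J_\nu'(2)}{J_\nu(2)} .$$

This identifies $\beta_\infty$.

*The bound.* Let $a+a'\le n-1$ and $\beta_n<\lambda\le1$. If $a,a'\ge1$, monotonicity and concavity give $h_a+h_{a'}\le\Sigma_n(\lambda)<\lambda$. If one side is empty, then $h_a+h_{a'}<\psi(2-\lambda)<\lambda$. The last inequality holds because $\lambda>\beta_3=2-\sqrt2$. In both cases Lemma 8 gives $\mu(P,\rho)<\lambda$. Now let $\lambda\downarrow\beta_n$. ∎

### D. Algebraic connectivity of layered path graphs

Every pair $(H,f)$ with $f\ge0$ occurs in a layered graph $G(H,f)$ with three layers. The second layer consists of isolated nodes $p_1,\dots,p_{\max f}$, each receiving an edge from the leader. The third layer is $H$, with $N^\downarrow(v)=\{p_1,\dots,p_{f(v)}\}$. By Fact 1,

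$$\lambda_2(L_{G(H,f)})=\min\{1,\mu(H,f)\}.\tag{8}$$

Condition (1) holds in $G(H,f)$ if $f$ changes by at most one along each edge.

**Theorem 10.** *Let $G$ be a layered path graph whose paths have at most $n$ nodes and whose from-above degrees are at most $D$, where $n\ge3$ and $D\ge2$.*

**(i)** *The following are equivalent:*

- (a) *$\lambda_2(L_G)=1$;*
- (b) *on each component of each follower layer, the sequence of from-above degrees reduces to a positive sequence;*
- (c) *over each such component there is a triangulation with load at most $d^\downarrow$.*

**(ii)** *If $\lambda_2(L_G)<1$, then $\lambda_2(L_G)\le\mu(z^{n,D})=1-\delta_{n,D}$, where*

$$-1<\frac1{\delta_{n,D}}-F_{n-1}\bigl((D-1)F_n+F_{n-1}\bigr)<n .$$

*The bound on $\lambda_2$ is attained for all such $n$ and $D$. It can be attained only if some path has degree sequence $z^{n,D}$ up to reversal.*

**(iii)** *Suppose that $G$ satisfies (1). If $G$ has no orphan, then $\lambda_2(L_G)=1$. Otherwise*

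$$\lambda_2(L_G)\le\beta_n<\beta_\infty<\tfrac78 .$$

*For each $n\ge3$, the value $\beta_n$ is attained by a graph satisfying (1), with paths of at most $n$ nodes and from-above degrees at most $\lfloor n/2\rfloor$. Hence $\beta_\infty\approx0.8746$ is the best bound independent of $n$ and $D$.*

*Proof.* Part (i) is Fact 1 combined with Proposition 5.

For (ii), apply Proposition 7 to a path attaining the minimum in Fact 1. The estimate of $\delta_{n,D}$ is Lemma 6(iii). Attainment follows from (8) with $f=z^{n,D}$.

For (iii), a graph without orphans has $d^\downarrow\ge1$ on all followers, so $\lambda_2=1$. If an orphan lies on the path $P$, then (7) and Proposition 9 give $\lambda_2(L_G)\le\mu(P,\rho)\le\beta_n$. Attainment follows from (8) with the sequence defining $\beta_n$. ∎

*Remark.* Deleting followers preserves the class of layered path graphs, as long as one follower remains. Part (i) therefore decides, for every such deletion, whether the resulting graph has $\lambda_2=1$.

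The extremal values in (ii) and (iii) already arise from deleting one node. To see this, add to the second layer of $G(H,f)$ a node $p_0$ that receives an edge from the leader and sends an edge to each orphan. The enlarged graph has $\lambda_2=1$, obeys the same bounds on path sizes and degrees, and satisfies (1) in case (iii). Deleting $p_0$ gives back $G(H,f)$.

If each robot senses at most two robots ahead, the criterion becomes local. Below, $2^{(a)}$ denotes $a$ consecutive entries equal to $2$.

**Corollary 11.** *Let $G$ be a layered path graph with $d^\downarrow\le2$. Then $\lambda_2(L_G)=1$ if and only if every orphan has two neighbors in its layer, both of from-above degree $2$, and no two orphans of a layer share a neighbor in that layer.*

*Proof.* If the condition holds, the zeros lie in disjoint blocks $(2,0,2)$, and each block contracts to $(1,1)$.

Conversely, let $f$ be the degree sequence of a path with $\mu(f)\ge1$. It is not blocked, so its zeros are interior. The sequence $(2^{(a)},0,1,2^{(b)})$ is blocked if $a=0$, and otherwise contracts to the reverse of $(2^{(b)},0,1,2^{(a-1)})$. By induction on $a+b$, it has $\mu<1$. By monotonicity, so does every sequence with entries at most $2$ in which a zero has a neighbor at most $1$. Hence both neighbors of each zero of $f$ equal $2$. A block $(0,2,0)$ is also impossible, since contracting one of its zeros would put a $1$ next to the other. ∎

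### E. Algebraic connectivity with tree layers

Let $S(a_1,\dots,a_k)$ be the tree formed by $k$ paths with $a_1,\dots,a_k$ edges that share one end, the center. Let $W(k;a,b)$ be a path with $k$ edges, with $a$ leaves attached to one end and $b$ leaves to the other. Put

$$\mathcal F=\{S(2,2,2),\ S(3,1,1,1,1),\ S(4,2,1,1),\ W(2;2,2),\ W(3;3,2)\}.$$

**Theorem 12.** *Let $G$ be a layered graph satisfying (1), whose layers are forests with no subtree in $\mathcal F$. Then $\lambda_2(L_G)<1$ if and only if $G$ has an orphan.*

*Conversely, every tree containing a member of $\mathcal F$ is a layer of a layered graph that satisfies (1), has an orphan and has $\lambda_2=1$, the other layers being edgeless.*

*Proof.* We use Lemma 8 with $\lambda=1$. A leaf at distance $1$, $2$ or $3$ from the root has $\psi(s)=0$, $1/2$ or $2/3$, respectively. Note also that $\psi(s)+\psi(s')<1$ if and only if $ss'<1$.

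*Trees containing a member of $\mathcal F$.* Rooted at its center, $S(2,2,2)$ has $\Sigma(1)=3\psi(1/2)=1$. For the other four trees, choose the following roots, each of which has two children $v,v'$.

| Tree | Root | $s_v$ | $s_{v'}$ |
|---|---|---|---|
| $S(3,1,1,1,1)$ | neighbor of the center on the longest path | $1/2$ | $2$ |
| $S(4,2,1,1)$ | neighbor of the center on the longest path | $5/8$ | $13/8$ |
| $W(2;2,2)$ | middle node | $1$ | $1$ |
| $W(3;3,2)$ | non-leaf neighbor of the node of degree $4$ | $7/10$ | $3/2$ |

In each case $s_vs_{v'}\ge1$, so $\Sigma(1)\ge1$. Attaching further nodes cannot decrease $\Sigma(1)$. Hence any tree $T$ containing a member of $\mathcal F$ has a root with $\mu(T,\rho)\ge1$. By (8), $G(T,\rho)$ is the required graph.

*Trees avoiding $\mathcal F$.* A graph without orphans has $\lambda_2=1$. By Fact 1 and (7), it remains to show that $\Sigma(1)<1$ for every root $o$ of a tree avoiding $\mathcal F$.

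As $S(2,2,2)$ is excluded, each node has at most two non-leaf neighbors. If $o$ has at most one, then $\Sigma(1)<1$. Otherwise call them $v,v'$, with $\deg v\le\deg v'$. We must show $s_vs_{v'}<1$.

As $W(2;2,2)$ is excluded, $v$ has exactly one child $w$. The node $v'$ has at most one non-leaf child, so we can choose a child $w'$ such that all its other children are leaves. Then

$$s_v=\psi(s_w),\qquad s_{v'}=\tfrac12(\deg v'-2)+\psi(s_{w'}).$$

Each of $w,v',w'$ is an end of a three-edge subpath of $w\,v\,o\,v'\,w'$. As $S(3,1,1,1,1)$ is excluded, these three nodes have degree at most $4$. Thus $w$ and $w'$ each have at most three children, of which at most one is not a leaf. Hence $s_w,s_{w'}<1+\frac43+1=\frac{10}3$. If $\deg v'\le3$, then

$$s_vs_{v'}<\tfrac{10}{13}\left(\tfrac12+\tfrac{10}{13}\right)=\tfrac{165}{169}<1 .$$

Finally let $\deg v'=4$. As $W(3;3,2)$ is excluded, $w$ has at most one child. If it has none, then $s_v=1/2$ and $s_{v'}<2$. If it has one, then $s_w<2$, so $s_v<2/3$. In that case $w'$ is a leaf, because $S(4,2,1,1)$ is excluded, and so $s_{v'}=3/2$. Either way $s_vs_{v'}<1$. ∎

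## IV. Examples

### A. A harmful deletion that creates no orphan

For $k\ge0$, let $f^k=(3,2^{(k)},1,0,2^{(k+2)})$ on a path $P$. For $k\ge1$, two contractions turn $f^k$ into $f^{k-1}$, and

$$f^0=(3,1,0,2,2)\to(3,0,1,2)\to(2,0,2)\to(1,1).$$

So $G(P,f^k)$ has $\lambda_2=1$ although it has an orphan. For $k=0$, the corresponding triangulation adds the edges $v_2v_4$, $v_1v_4$, $v_1v_5$, $v_*v_1$ and $v_*v_5$ to the path.

Now delete $p_3$. This lowers one from-above degree from $3$ to $2$, at distance $k+2$ from the orphan. The sequence becomes the reverse of $z^{2k+5,2}$, and $\lambda_2$ drops to $1-\delta_{2k+5,2}$. Once from-above degree $3$ is allowed, therefore, no test that inspects a fixed neighborhood of each orphan within its layer can replace Theorem 10(i).

### B. Size of the smallest loss

The table lists, to four decimals, the largest value of $\lambda_2$ below one when paths have at most $n$ nodes.

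| Assumption | $n=3$ | $n=4$ | $n=5$ | limit as $n\to\infty$ |
|---|---|---|---|---|
| Condition (1) | 0.5858 | 0.6972 | 0.8299 | 0.8746 |
| $d^\downarrow\le2$ | 0.7530 | 0.9047 | 0.9615 | 1 |

For $n=10$ we have $R_{10,2}=3026$, so the loss in the second row is already below $1/3000$. The graphs of that row satisfy (1) with $2$ in place of $1$ on the right. The uniform gap of Theorem 10(iii) thus disappears as soon as that constant is raised.

## V. Conclusions

For every layered path graph, a contraction rule decides whether the algebraic connectivity equals one. With paths of at most $n\ge3$ nodes and from-above degrees at most $D\ge2$, the smallest positive loss comes from a zigzag pattern and decays exponentially in $n$. Under the overlap condition (1), every positive loss exceeds $1/8$, and the optimal constant is given by a zero of $\nu\mapsto J_\nu'(2)$. Under (1), the orphan criterion extends to exactly those trees that avoid five subtrees. Layers containing cycles and weighted edges are not treated here.
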